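\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{inftheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ds}{\mathcal{D}^{\star}}
\newcommand{\Ps}{\mathcal{P}^{\star}}
\newcommand{\Hs}{H^{\star}}
\newcommand{\hs}{h^{\star}}
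\newcommand{\pstar}{p^{\star}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}

\title{Smoothed Learning from Positive Samples\\ by Hinge-Loss Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Mehrotra, and Zampetakis \cite[STOC]{LMZ26} proved that a concept can be
learned efficiently from positive samples when the data distribution is smooth
with respect to a reference distribution that can be sampled, and the concept has
a low-degree $L_1$-approximating polynomial that is bounded below. Their algorithm
solves a long adaptive sequence of constrained regression problems, each on the
region accepted by all the earlier solutions.

We give a proof of about one page in which this sequence disappears. Label every
reference sample as negative and minimize a weighted hinge loss over low-degree
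polynomials. We show that the sign of the minimizer is already accurate with
probability $4/5$, and a majority vote raises the confidence. The analysis compares
the minimizer $\phat$ with two polynomials: the constant $1$, and $\phat+\pstar-1$,
where $\pstar$ approximates the target.

The proof gives the theorem in full, under a weaker hypothesis. For error $\eps$ and
smoothness exponent $q$, the approximation accuracy needed improves from
$\eps^{8q^2+5q}$ to $\eps^{q^2+q}$, and we show that this exponent is optimal. The
same two comparisons give a short proof of the sample complexity theorem of
\cite{LMZ26}.
\end{abstract}

\section{Introduction}\label{sec:intro}

A PAC learner \cite{Val84} sees examples from both sides of the target concept. In
the positive-only model of Natarajan \cite{Nat87} it sees just one side. There is an
unknown distribution $\Ds$ and an unknown concept $\hs$, and the learner draws from
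$\Ps$, the distribution $\Ds$ conditioned on $\Hs=\{x:\hs(x)=1\}$. Its error is
nevertheless measured under $\Ds$. In the worst case this is too much to ask, even
for halfspaces in the plane.

Lee, Mehrotra, and Zampetakis \cite{LMZ26} showed that the obstruction disappears if
the learner can also sample a reference distribution $\cD$ with respect to which
$\Ds$ is smooth. Every VC class is then learnable. Their main theorem adds that
learning is efficient for classes with suitable approximating polynomials. That
statement resembles the guarantee for $L_1$-regression in agnostic learning
\cite{KKMS08}, but the algorithm and its proof are far more involved. This suggests
a question.

\begin{framed}
\noindent\emph{Does ordinary polynomial regression, with a suitable loss, already
learn from positive samples in the smoothed model?}
\end{framed}

\paragraph{Our Contribution.}
We show that it does. The proof in \cite[Sections 4.2 and 4.3]{LMZ26} passes through
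an intermediate theorem and twelve lemmas and claims. Ours uses one deterministic
lemma (Lemma~\ref{lem:compare}), one line of integration, and textbook concentration
bounds. It needs no adaptive rounds, conditioned distributions, rejection sampling,
potential function, feasibility analysis, or search for a threshold.

\paragraph{Roadmap.}
The rest of this section describes the model, the results, the idea of the proof,
and earlier work. Section~\ref{sec:prelim} lists the standard facts we use,
Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proofs} proves
them. Appendix~\ref{sec:lower} contains the lower bound, on which nothing else
depends.

\subsection{The Smoothed Positive-Only Model}

We work under the two assumptions of \cite{LMZ26}. The second is used only for the
efficient algorithm.

\begin{assumption}[Generalized Smoothness]\label{asmp:smooth}
For known $\sigma\in(0,1]$ and $q\geq1$, every measurable set $S$ satisfies
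$\Ds(S)\leq\sigma^{-1}\cD(S)^{1/q}$.
\end{assumption}

\begin{assumption}[Mass of Positives]\label{asmp:mass}
$\Ds(\Hs)\geq\alpha$ for some $\alpha>0$.
\end{assumption}

\subsection{Our Main Results}

Our main result is a new proof of the following theorem, which \cite{LMZ26} proved
with a more demanding accuracy requirement.

\begin{inftheorem}[Computational Complexity; see Theorem~\ref{thm:main}]
Let Assumptions~\ref{asmp:smooth} and~\ref{asmp:mass} hold with $\sigma,q,\alpha$
constant. Suppose that a degree-$k$ polynomial on $\R^d$, bounded below by a
constant, is within $c\,\eps^{q^2+q}$ of $\hs$ in $L_1(\cD)$, for a small constant
$c>0$. Then weighted hinge-loss regression learns $\hs$ to error $\eps$ from
$\widetilde O(d^k/\eps^q)$ samples of $\Ps$ and $\cD$, in time polynomial in the
number of samples.
\end{inftheorem}

We also reprove the sample complexity bound of \cite{LMZ26} for VC classes
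(Theorem~\ref{thm:sample}), and show that the exponent $q^2+q$ cannot be lowered,
even with unlimited time and samples (Theorem~\ref{thm:lower}).

\subsection{Technical Overview}

\paragraph{The Issue: Competing with the Target Is Not Enough.}
A natural plan is to find a set $H$ that contains the positive samples and has
$\cD(H)\lesssim\cD(\Hs)$. This does not bound the false positives. Smoothness is
one-sided, so $\Hs$ may contain a region that is heavy under $\cD$ and is never
visited by $\Ds$. The set $H$ can omit that region and accept an equal mass of
negative points. The remedy in \cite{LMZ26} is to condition on $H$, solve the problem
again, and continue for $(\sigma\eps)^{-q}$ rounds. One must then show that
smoothness, approximability, and efficient sampling survive every round.

\paragraph{Our Approach: Add the Target to the Solution.}
Polynomials of degree at most $k$ form a vector space. Hence a minimizer $\phat$ of
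a loss over this space competes with more than the approximator $\pstar$ of $\hs$. It
also competes with $\phat+(\pstar-1)$. The added term is close to $0$ on positive
points and close to $-1$ on negative points. It therefore barely changes the loss on
positive points, while it lowers the hinge loss by about $1$ at each reference sample
that is a false positive of $\phat$. Since $\phat$ is optimal, there are few such
samples. Addition thus does the job that intersection does in \cite{LMZ26}. It does
not raise the degree, so the first optimization already accounts for it.

\subsection{Takeaways and Open Problems}

Treating reference samples as negatives can fail when one minimizes the
classification error over the concept class \cite[Section 1.4]{LMZ26}. It succeeds
when one minimizes a weighted hinge loss over a vector space that approximates the
class. The lower bound on $\pstar$ enters our proof only in
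Equation~\eqref{eq:transfer}, and for $q=1$ it is not needed at all
(Remark~\ref{rem:q1}).

\begin{openproblem}
For $q>1$, is efficient learning possible without a lower bound on the range of the
approximating polynomial?
\end{openproblem}

\subsection{Related Work}

\paragraph{Smoothed Positive-Only Learning.}
The closest work is \cite{LMZ26}, and we know of no other proof of its main theorem
for general reference distributions. We keep two of its ideas. One is to charge
$\max\{1-p(x),0\}$ at a positive sample $x$. The other is to use the lower bound on
$\pstar$ to carry this charge from $\cD$ to $\Ps$. Our proof of
Theorem~\ref{thm:sample} also keeps their hypothesis class and generalization
argument, and only replaces their iteration by a single minimization. Later work gives
faster algorithms in special cases: Kouridakis, Mehrotra, Kalavasis, and Caramanis
\cite{KMKC26} treat unions of intervals, and Diakonikolas, Iakovidis, Kane, and Ma
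\cite{DIKM26} treat a Gaussian reference by recursively partitioning the space.
Non-negative approximating polynomials are constructed in \cite{LMZ26b}.

\paragraph{Hinge Loss and Polynomial Regression.}
The objective we minimize is not new. It is the \emph{biased SVM} of Liu, Dai, Li,
Lee, and Yu \cite{LDLLY03}, with polynomial features and no regularizer. Learning by
linear programming over polynomials in the presence of noise follows Kalai, Klivans,
Mansour, and Servedio \cite{KKMS08}. Kanade and Thaler \cite{KT14} used hinge losses
over polynomials for reliable learning. Those two analyses compare the solution with
the approximating polynomial itself. Our contribution is the comparison in
Lemma~\ref{lem:compare}, which shows that the same kind of program handles a shifted
reference distribution.

\paragraph{Learning with Distribution Shift.}
Rejecting points in successive rounds is also the standard method for learning with
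abstention under covariate shift \cite{GKKM20,KK21}. Recent efficient versions filter
repeatedly with low-degree polynomials \cite{GSSV24,CGKSV26}. They assume sandwiching
polynomials and a hypercontractive distribution, neither of which is available here.

\paragraph{Optimality under Updates.}
The principle that a loss minimizer cannot be improved by any update that stays in its
class is familiar from work on multicalibration. Multiaccuracy is a first-order
optimality condition over a linear span (see, e.g., \cite{GKSZ22}). B{\l}asiok,
Gopalan, Hu, Kalai, and Nakkiran \cite{BGHKN24} apply the principle to updates that
slightly enlarge the model. Our two proofs are instances of these two forms of the
principle.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We identify a hypothesis with the subset $H$ of the domain $\cX$ that it labels $1$,
and write $H^c=\cX\setminus H$. Let $z_+=\max\{z,0\}$, so that
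$(y+z)_+\leq y_++z_+$. For a finite multiset $W$, we write $W(S)$ for the fraction of
its points that lie in $S$, and $\E_W$ for the average over its points. We make the
measurability assumptions customary in VC theory. As in \cite{LMZ26}, running times
suppress the bit length of the samples.

\paragraph{VC Theory.}
Apart from the inequalities of Markov, H\"older, and Hoeffding, we use only the two
classical facts below. Both are also used in \cite{LMZ26}. The first is the
Vapnik--Chervonenkis relative deviation bound combined with Sauer's lemma.

\begin{fact}[Uniform Convergence; see {\cite[Section 5.1.2]{BBL05}}]\label{fact:uc}
There is an absolute constant $K$ with the following property. Let $\cF$ be a family
of sets of VC dimension at most $v$, and let $\tau,\beta\in(0,1/2)$. Let $W$ consist
of at least $K\bigl(v\log(1/\tau)+\log(1/\beta)\bigr)/\tau$ independent draws from a
distribution $\cQ$. Then, with probability at least $1-\beta$,
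\[
  \cQ(F)\leq 2\,W(F)+\tau\qquad\text{for all }F\in\cF .
\]
\end{fact}

\begin{fact}[VC Dimension Bounds \cite{Dud78,BEHW89}]\label{fact:vc}
If $f$ ranges over an $N$-dimensional vector space of real functions, then the sets
$\{f\geq0\}$ have VC dimension at most $N$. If a family has VC dimension at most
$v\geq1$, then the intersections of at most $T$ of its members have VC dimension
$O(vT\log(2T))$. Complementing all members of a family, or intersecting them all with
one fixed set, does not increase its VC dimension.
\end{fact}

\section{Learning Model and Main Results}\label{sec:results}

\begin{problem}[Smooth Positive-Only Learning \cite{LMZ26}]
The learner receives independent samples from $\Ps$ and from $\cD$, where $(\Ds,\cD)$
satisfies Assumption~\ref{asmp:smooth}. With probability at least $1-\delta$, it must
output a hypothesis $H$ whose error $\err(H)=\Ds(H\triangle\Hs)$ is at most $\eps$.
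\end{problem}

The error is controlled by the two distributions that the learner can sample. Indeed,
$\Ds(\Hs\setminus H)=\Ds(\Hs)\,\Ps(H^c)$, so Assumption~\ref{asmp:smooth} gives
\begin{equation}\label{eq:error}
  \err(H)\;\leq\;\Ps(H^c)+\sigma^{-1}\,\cD(H\setminus\Hs)^{1/q}.
\end{equation}

The first result is \cite[Theorem 1.1]{LMZ26}. It makes no claim about running time.

\begin{theorem}[Sample Complexity]\label{thm:sample}
Let Assumption~\ref{asmp:smooth} hold, let $\hs$ belong to a known class $\cH$, and
let $\eps,\delta\in(0,1/2)$. Then
$\widetilde O\bigl((\vc(\cH)+\log(1/\delta))/(\sigma\eps)^{2q}\bigr)$ samples from
$\Ps$ and $\cD$ suffice to find $H$ with $\err(H)\leq\eps$, with probability at least
$1-\delta$.
\end{theorem}

The second is the main theorem, \cite[Theorem 3.3]{LMZ26}, in a stronger form.

\begin{theorem}[Computationally Efficient Algorithm]\label{thm:main}
Let Assumptions~\ref{asmp:smooth} and~\ref{asmp:mass} hold on $\cX\subseteq\R^d$. Let
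$\eps,\delta\in(0,1/2)$ and $C\geq0$. Suppose that a polynomial $\pstar$ of degree at
most $k$ satisfies $\pstar\geq-C$ on $\cX$ and
\begin{equation}\label{eq:zeta}
  \E_{\cD}|\pstar-\hs|\;\leq\;\zeta,\qquad\text{where}\qquad
  \zeta\;\leq\;\frac{\alpha^q}{(C+1)^{q-1}}
  \Bigl(\frac{\sigma\eps}{200}\Bigr)^{q^2+q}.
\end{equation}
Put $N=\binom{d+k}{k}$ and $\gamma=(\sigma\eps/200)^q$. Then Algorithm~1 draws
$n=O\bigl((N/\gamma)\log(1/\gamma)\log(1/\delta)\bigr)$ samples from $\Ps$ and $\cD$,
runs in time $\poly(n)$, and with probability at least $1-\delta$ outputs a
hypothesis of error at most $\eps$.
\end{theorem}

\begin{remark}[Recovering the Original Statement]
The theorem in \cite{LMZ26} takes $\eps<\alpha/6$. It assumes that every concept in
the class has such an approximator with
$\zeta\leq(C+1)^{-4q}(c\,\sigma\eps\alpha)^{8q^2+5q}$, for a small unspecified
constant $c$. This implies \eqref{eq:zeta} for every $c\leq1$, because $\eps<1/6$
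gives $\eps^{8q^2+5q}\leq(\eps^4)^{q^2+q}\leq(\eps/216)^{q^2+q}$. Moreover,
$1/\gamma\leq1/\zeta$, and $N\leq(d+1)^k$ is the number of monomials, which
\cite{LMZ26} abbreviate as $d^k$. Hence $n=\poly(d^k,1/\zeta,\log(1/\delta))$, as
claimed there. Unlike their algorithm, Algorithm~1 need not be told $\alpha$ or $C$.
\end{remark}

Finally, the power of $\sigma\eps$ in \eqref{eq:zeta} is the best possible.

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Let $q\geq1$, $\sigma\in(0,1/6]$, and $\eps\in(0,1/64]$. There are a distribution
$\cD$ on $\R^2$ and a degree $k$ such that, for every learner and every sample size
$n\geq1$, some pair $(\hs,\Ds)$ has the following properties.
\begin{enumerate}
\item Assumptions~\ref{asmp:smooth} and~\ref{asmp:mass} hold, with $\alpha=1/2$.
\item A non-negative polynomial $\pstar$ of degree $k$ has
      $\E_{\cD}|\pstar-\hs|\leq(36\sigma\eps)^{q^2+q}$.
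\item Given $n$ samples from each of $\Ps$ and $\cD$, the learner has error greater
      than $\eps$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\section{Proofs of Main Results}\label{sec:proofs}

Both proofs minimize one objective and compare the minimizer with two competitors.
The first competitor accepts everything, and it leads to the bound on false
negatives. The second is the minimizer corrected by the target, and it bounds the
false positives. The two proofs can be read independently.

\subsection{Proof of Theorem~\ref{thm:sample} (Sample-Efficient Algorithm)}

In this subsection, let $\kappa=(\sigma\eps)^q/6$. Draw samples $P$ from $\Ps$ and
$U$ from $\cD$. Among all lists $H_1,\dots,H_t$ of members of $\cH$ that each contain
$P$, with $t\geq0$, choose one that minimizes
\[
  U(H_1\cap\dots\cap H_t)+\kappa t ,
\]
and output $H=H_1\cap\dots\cap H_t$. The empty list, whose intersection is $\cX$, has
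value $1$. The objective takes finitely many values in $[0,1]$, so a minimizer exists.

\paragraph{Step A (False negatives).}
Comparison with the empty list gives $t\leq1/\kappa$. Apply Fact~\ref{fact:uc} to $P$
and the complements of members of $\cH$, with $\tau=\kappa^2$ and $\beta=\delta/2$.
Since $P(H_i^c)=0$, we get $\Ps(H_i^c)\leq\kappa^2$ for all $i$. Hence
$\Ps(H^c)\leq\kappa$.

\paragraph{Step B (False positives).}
Comparison with the list $H_1,\dots,H_t,\Hs$ gives $U(H)\leq U(H\cap\Hs)+\kappa$,
that is, $U(H\setminus\Hs)\leq\kappa$. By Fact~\ref{fact:vc} and $t\leq1/\kappa$, the
set $H\setminus\Hs$ lies in a fixed family of VC dimension
$\widetilde O(\vc(\cH)/\kappa)$. Fact~\ref{fact:uc}, with $\tau=\kappa$ and
$\beta=\delta/2$, gives $\cD(H\setminus\Hs)\leq3\kappa$.

\medskip\noindent
Each step needs $\widetilde O\bigl((\vc(\cH)+\log(1/\delta))/\kappa^2\bigr)$ samples,
and both succeed with probability at least $1-\delta$. In that case \eqref{eq:error}
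gives $\err(H)\leq\kappa+2^{-1/q}\eps$. This is at most $\eps$, because
$\kappa\leq\eps/(3\cdot2^q)\leq\eps/(2q)$ and $2^{-1/q}\leq1-1/(2q)$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Computationally Efficient Algorithm)}

Let $\eta=\eps/200$, so that $\zeta\leq\gamma=(\sigma\eta)^q\leq\eta$.

\begin{framed}
\noindent\textbf{Algorithm 1} (\textsf{Hinge-Regression}).
\begin{enumerate}
\item Draw $m=\lceil K(N\log(1/\gamma)+\log20)/\gamma\rceil$ samples $P$ from $\Ps$
      and $m$ samples $U$ from $\cD$.
\item Find a polynomial $\phat$ that minimizes, among those of degree at most $k$,
      \[
        L(f)=\frac1\eta\,\E_P(1-f)_+\;+\;\E_U(1+f)_+ ,
      \]
      and let $H=\{x:\phat(x)\geq0\}$.
\item Make $R=\lceil200\ln(1/\delta)\rceil$ independent runs of Lines 1 and 2, and
      output the majority vote of the resulting hypotheses, breaking ties
      arbitrarily.
\end{enumerate}
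\end{framed}

Line 2 is a linear program in the $N$ coefficients and $2m$ further variables: replace
each term $z_+$ by a variable $u$ with $u\geq z$ and $u\geq0$. The program is feasible
and its objective is non-negative, so an optimum exists and is found in polynomial
time. This gives the stated sample size and running time. Correctness rests on the
following lemma, which involves no probability.

\begin{lemma}[Two Comparisons]\label{lem:compare}
For any samples $P\subseteq\Hs$ and $U$, the set $H$ in Line 2 satisfies
\[
  P(H^c)\leq2\eta
  \qquad\text{and}\qquad
  U(H\setminus\Hs)\;\leq\;\Delta:=\frac1\eta\,\E_P(1-\pstar)_++\E_U|\pstar-\hs| .
\]
\end{lemma}

\begin{proof}
On $H^c$ we have $(1-\phat)_+\geq1$. Hence $P(H^c)/\eta\leq L(\phat)\leq L(1)=2$.

For the second bound, consider the function $f=\phat+\hs-1$. It equals $\phat$ on
$\Hs\supseteq P$, so the first terms of $L(f)$ and $L(\phat)$ agree. Also
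$(1+f)_+\leq(1+\phat)_+$ everywhere, and the two sides differ by exactly $1$ on
$H\setminus\Hs$, where $1+f=\phat\geq0$. Therefore
$L(f)\leq L(\phat)-U(H\setminus\Hs)$.

Now $g=\phat+\pstar-1=f+(\pstar-\hs)$ is a polynomial of degree at most $k$. Applying
$(y+z)_+\leq y_++z_+$ to both terms of $L(g)$, and using $\hs=1$ on $P$, gives
$L(g)\leq L(f)+\Delta$. By the optimality of $\phat$,
\[
  L(\phat)\;\leq\;L(g)\;\leq\;L(\phat)-U(H\setminus\Hs)+\Delta. \qedhere
\]
\end{proof}

\paragraph{Step A (Bounding $\Delta$).}
Let $r=|\pstar-\hs|$ and $B=C+1$. On $\Hs$ we have $(1-\pstar)_+\leq\min\{r,B\}$.
Assumptions~\ref{asmp:smooth} and~\ref{asmp:mass} give
$\Ps(S)\leq\cD(S)^{1/q}/(\alpha\sigma)$ for every measurable $S$. Hence
\begin{equation}\label{eq:transfer}
  \E_{\Ps}(1-\pstar)_+
  \;\leq\;\int_0^B\Ps(r>t)\,dt
  \;\leq\;\frac1{\alpha\sigma}\int_0^B\cD(r>t)^{1/q}\,dt
  \;\leq\;\frac{B^{1-1/q}\,\zeta^{1/q}}{\alpha\sigma}
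  \;\leq\;\eta\gamma .
\end{equation}
The third inequality is H\"older's, together with
$\int_0^\infty\cD(r>t)\,dt=\E_{\cD}\,r\leq\zeta$. The fourth is \eqref{eq:zeta}. Thus
the expectation of $\Delta$ over the samples is at most $\gamma+\zeta\leq2\gamma$. By
Markov's inequality, $\Delta\leq20\gamma$ with probability at least $9/10$.

\paragraph{Step B (Error of one run).}
By Fact~\ref{fact:vc}, the sets $H^c$ and $H\setminus\Hs$ each lie in a fixed family
of VC dimension at most $N$. Apply Fact~\ref{fact:uc} to $P$ and to $U$, with
$\tau=\gamma$ and $\beta=1/20$. Together with Lemma~\ref{lem:compare} and Step A,
this shows that with probability at least $4/5$,
\[
  \Ps(H^c)\leq4\eta+\gamma\leq5\eta
  \qquad\text{and}\qquad
  \cD(H\setminus\Hs)\leq2\Delta+\gamma\leq41\gamma .
\]
In that case \eqref{eq:error} gives
$\err(H)\leq5\eta+41^{1/q}\eta\leq46\eta\leq\eps/4$.

\paragraph{Step C (Majority vote).}
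Call a run \emph{good} if its error is at most $\eps/4$. By Hoeffding's inequality,
at least $3R/4$ runs are good, except with probability $e^{-2R/20^2}\leq\delta$.
Suppose that this happens. At any point where the vote is wrong, at least $R/2$ runs
are wrong, and so at least $R/4$ good runs are wrong. The expected number of good runs
that are wrong at $x\sim\Ds$ is at most $R\eps/4$. By Markov's inequality, the vote
has error at most $\eps$. \qed

\begin{remark}[No Range Condition for $q=1$]\label{rem:q1}
When $q=1$, we can integrate up to $\infty$ in \eqref{eq:transfer} and obtain the same
bound $\zeta/(\alpha\sigma)$. So in this case Theorem~\ref{thm:main} holds without
the hypothesis $\pstar\geq-C$.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:lower} (Optimality of the Exponent)}
\label{sec:lower}

We hide the negative region in one of $w$ segments, and scatter enough positive points
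through that segment to make it look like the others. Set
\[
  a=4\eps,\qquad s=3\sigma a\leq\tfrac1{32},\qquad
  w=\lfloor s^{-q}/4\rfloor,\qquad \zeta=(s/w)^q,\qquad b=2w\zeta .
\]
Then $w\geq\max\{8,\,s^{-q}/8\}$ and $b\leq2s\leq1/16$. Also
$\zeta\leq8^qs^{q^2+q}\leq(3s)^{q^2+q}=(36\sigma\eps)^{q^2+q}$.

\paragraph{Construction.}
Let $I_i=\{i\}\times[0,1)$ for $0\leq i\leq w$, and let $\cX$ be their union. Every
mass below is spread uniformly over the set it is assigned to. The reference $\cD$
gives mass $1/2$ to $I_0$ and mass $1/(2w)$ to each other segment.

An instance is specified by an index $j\in\{1,\dots,w\}$ and a set $A\subseteq I_j$
of length $b$. Its negative region is $I_j\setminus A$. The distribution $\Ds$ gives
mass $a$ to $I_j\setminus A$, mass $a/w$ to $A$, mass $a/w$ to each $I_i$ with
$i\notin\{0,j\}$, and mass $1-2a$ to $I_0$.

\paragraph{Proof of Item 1.}
We have $\Ds(\Hs)=1-a\geq1/2$. Outside $I_j$, the density of $\Ds$ with respect to
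$\cD$ is at most $2$. Moreover, $\cD(I_j\setminus A)\geq1/(4w)\geq s^q$ and
$\cD(A)=\zeta$. Since $\min\{1,y\}\leq y^{1/q}$ for $y\geq0$, any set $S$ with
$\cD(S)=z$ satisfies
\[
  \Ds(S)\;\leq\;2z+a\min\{1,z/s^q\}+\frac aw\min\{1,z/\zeta\}
  \;\leq\;\Bigl(2+\frac{2a}{s}\Bigr)z^{1/q}\;\leq\;\frac{z^{1/q}}{\sigma}.
\]
The last step uses $2\leq1/(3\sigma)=a/s$.

\paragraph{Proof of Item 2.}
Let $\ell_j$ be the univariate polynomial of degree $w$ that equals $1$ at $j$ and
$0$ at the other points of $\{0,\dots,w\}$. Then $\pstar(x)=(1-\ell_j(x_1))^2$ is
non-negative and has degree $k=2w$. It equals $\hs$ on $\cX\setminus A$ and differs
from $\hs$ by $1$ on $A$. Hence $\E_{\cD}|\pstar-\hs|=\cD(A)=\zeta$.

\paragraph{Proof of Item 3.}
Cut every segment into $M=12n^2$ equal pieces. Choose $j$ uniformly at random. View
each piece of $I_j$ as a circle, choose in it an independent, uniformly rotated arc
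covering a $b$-fraction of it, and let $A$ be the union of these arcs.

A positive sample can be generated by choosing a segment, then a uniform piece of that
segment, and then a point of that piece. The first two choices are independent of
$(j,A)$. With probability at least $1-n^2/M=11/12$, the $n$ positive samples fall in
distinct pieces. Condition on this event. After averaging over $A$, the samples are
then independent and uniform within their pieces, whatever $j$ is. The samples from
$\cD$ do not depend on the instance. So $j$ is uniform and independent of the
learner's output $H$.

Let $\theta_i$ be the length of $H\cap I_i$, and let
$Z=1+\theta_j-\frac1w\sum_{i=1}^w\theta_i$. Then $Z\in[0,2]$ has conditional mean
$1$, so $Z>1/2$ with conditional probability at least $1/3$. Whenever $Z>1/2$,
\[
  \err(H)\;\geq\;a(\theta_j-b)+\frac aw\sum_{i\notin\{0,j\}}(1-\theta_i)
  \;\geq\;a\Bigl(Z-b-\frac1w\Bigr)\;>\;\frac a4\;=\;\eps .
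\]
Thus the learner fails with probability at least $11/36>1/4$ on the random instance,
and hence on some fixed instance. \qed

\end{document}
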